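# A Short Proof of the Factor 6 for Core Region Queries in Planar Density Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract—** Density based clustering explores a data set by region queries, and a smallest set of dense regions covering the clusters is given by the skeletal points. Hassas Yeganeh et al. proposed an algorithm that skips points already retrieved, and stated that it has the tight approximation factor 6. Their analysis concerns planar data and applies to *core queries*, those that find a dense region. We prove this bound from the length of one path and the inequality $2\pi<7$, with no lemma on triangles or sectors and no potential function. The constant 6 is tight if skeletal disks include their boundaries and queries at the skeletal points are not counted. With open disks throughout, the tight constant is 5, as is known from unit disk graphs. If all queries are counted, the stated theorem fails for $MinPts\ge4$: the exact factor on planar data without noise is $\max\{5,\,5\,MinPts-9\}$.

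**Keywords:** Clustering, Skeletal Points, Unit Disk Graphs, Approximation Algorithms.

## I. INTRODUCTION

Density based methods such as DBSCAN [2] and DBRS [3] build clusters around points that have many neighbors. Their basic operation is the *region query*, which returns the neighbors of a given point. Since this operation is expensive, one would like to use it as few times as possible.

Throughout, $D$ is a finite subset of the Euclidean plane, $\epsilon>0$ is the query radius, and $m=MinPts$ is a positive integer. A query at $p\in D$ returns
$$N(p)=\{q\in D: |p-q|<\epsilon\}.$$
If $|N(p)|\ge m$, then $p$ is a *core point* and the query is a *core query*. A point is *noise* if it belongs to $N(p)$ for no core point $p$.

*Definition 1 (Covers and Skeletal Points):* A set $S$ of core points is a *cover* if every non-noise point is at distance less than $\epsilon$ from some point of $S$. It is a *closed cover* if this holds with distance at most $\epsilon$. A smallest cover is a set of *skeletal points*.

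In [1], [3], skeletal points are chosen cluster by cluster. Their union is a cover, and our upper bounds hold for every cover.

### A. Motivation

Theorem 2 of Hassas Yeganeh et al. [1] states that a generic algorithm, recalled in Section II, has the tight approximation factor 6. Its proof combines a circle packing lemma with a potential function.

Shorter arguments are known for unit disk graphs [4], and we review them in Section IV. They find two points within an angle of $60^\circ$. They then need a separate geometric fact, about the sides of a triangle or the diameter of a sector, to turn this angle into a distance. We ask whether the factor 6 needs such a fact at all.

### B. Our Contribution

It does not. An angle of *one radian* turns into a distance by definition, because its arc is as long as its radius. This gives the one-paragraph proof of the factor 6 for planar core queries in Theorem 2. That proof depends on no other result.

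The remaining results settle what the statement in [1] can mean. The proof there assumes that every query deletes the points it retrieves, but the algorithm does so only for core queries. Theorem 1 shows that the restriction to core queries cannot be dropped. Theorem 3 gives the exact planar factors with and without it.

## II. LOWER BOUNDS ON THE APPROXIMATION FACTOR

Algorithm 1 is the querying phase of the generic algorithm of [1]. The later phases join the retrieved regions into clusters and make no region queries.

> **Algorithm 1: Querying phase**
>
> 1. $U\leftarrow D$.
> 2. While $U\ne\emptyset$:
>    - select $p\in U$ and query $N(p)$;
>    - if $|N(p)|\ge m$, delete $N(p)$ from $U$; otherwise delete only $p$.

In [1], $p$ is selected at random. A *run* is any possible sequence of selections. No point is queried twice, and the deletion rule says:

**(P)** *After a core query at $p$, no point of $N(p)$ is queried.*

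*Theorem 1:* For every $m\ge1$, there is a planar data set with no noise and one skeletal point on which some run makes five core queries. For every $m\ge3$, there is such a data set on which some run makes $5m-9$ queries in total.

*Proof:* Take a regular pentagon with center $s$ and circumradius $0.9\epsilon$. Its side is $1.8\epsilon\sin36^\circ>1.05\epsilon$. Let $D$ consist of $s$ and five groups of $g$ points, one group within $0.01\epsilon$ of each vertex. Then $N(s)=D$, and the neighborhood of any other point consists of its own group and $s$.

If $g=m$, every point is a core point, and a run can query one point from each group.

If $m\ge3$ and $g=m-2$, then $|D|=5m-9\ge m$, and $s$ is the only core point. A run that selects $s$ last queries all of $D$. ∎

So for $m\ge4$, the total number of queries can exceed six times the number of skeletal points.

## III. CONSTANT-FACTOR APPROXIMATION BY ARC LENGTH

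We now prove the main theorem. Both boundary conventions for skeletal disks occur in [1]: the disks are open in the proof of its Theorem 2 and closed in its Lemma 1. One argument handles both.

*Theorem 2:* Consider any run of Algorithm 1 on a planar data set.

(a) If $S$ is a cover, the run makes at most $6|S|$ core queries.

(b) If $S$ is a closed cover, the run makes at most $6|S|$ core queries at points outside $S$. This bound is tight for every $m$.

*Proof:* If the bound fails, some $s\in S$ covers seven of the counted query points. Use polar coordinates about $s$, giving $s$ itself any angle. Since $2\pi<7$, two of the seven directions differ by an angle $\theta<1$. Let the corresponding points $p,q$ have radii $a\ge b$. Walk from $p$ toward $s$ until the radius is $b$, then along that circle to $q$. The length of this walk gives
$$|p-q|\;\le\;(a-b)+b\theta\;=\;a-(1-\theta)b\;<\;\epsilon, \tag{1}$$
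because $a<\epsilon$ in (a), while $a\le\epsilon$ and $b>0$ in (b). So the later of the two queries violates (P).

For tightness in (b), take a regular hexagon with center $s$ and side $\epsilon$. Let $D$ consist of $s$, the six vertices, and $m-1$ interior points of each segment from $s$ to a vertex. The center and the vertices are core points, and $\{s\}$ is a closed cover. The vertices are pairwise at least $\epsilon$ apart, so a run can query all six. ∎

In this example $s$ survives the six queries and becomes a seventh core query. So the words "outside $S$" are necessary in (b).

The proof of the upper bound uses only that the counted points are covered by $S$ and are pairwise at least $\epsilon$ apart. It therefore also applies to the wider class named in [1], the algorithms that never query a point already retrieved. For these, it bounds all queries at non-noise points.

### A. Exact Factors for Algorithm 1 and ADBSCAN

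ADBSCAN [1] runs Algorithm 1 and connects two query centers when their regions share a data point. All our bounds apply to it unchanged. With open disks, the best constants are as follows.

*Theorem 3:* Let $S$ be a cover of a planar data set with $z$ noise points. Every run of Algorithm 1 makes at most $5|S|$ core queries, and at most
$$\max\{5,\;5m-9\}\,|S|+z$$
queries in total. For every $m$, both coefficients of $|S|$ are attained with $z=0$.

*Proof:* Fix $s\in S$. Among any six points of $N(s)$, two have directions differing by at most $\pi/3$. In the walk between them, replace the arc by its chord. This chord is no longer than the side $b$ of the inscribed regular hexagon, so the distance is at most $(a-b)+b<\epsilon$.

Thus $N(s)$ contains at most five points that are pairwise at least $\epsilon$ apart. By (P), it contains at most five core queries. If $m\le2$, every point of $N(s)$ is a core point, so these are all the queries in $N(s)$.

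Now let $m\ge3$, and list the queried points of $N(s)\setminus\{s\}$ in order of time. Call the first point $p$ on the list a *leader*, remove all points of $N(p)$ from the list, and repeat until the list is empty. The leaders are pairwise at least $\epsilon$ apart, so there are at most five.

By (P), a core leader removes only itself. Any other leader $p$ removes at most $m-2$ points, because $|N(p)|\le m-1$ and $s\in N(p)$ is not on the list. As $m-2\ge1$, the list has at most $5(m-2)$ points. Allowing for a query at $s$ gives at most $5m-9$ queries in $N(s)$.

Sum over $s\in S$, and add at most one query for each noise point. Theorem 1 shows that the coefficients are attained. ∎

In particular, with open disks, no noise and every query counted, the factor 6 holds exactly when $m\le3$, and it is tight exactly when $m=3$.

## IV. RELATED WORKS

The closest earlier arguments fall into three groups.

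1) *Triangle arguments.* The proof in [1] orders the query centers around a skeletal point, compares the sides and angles of the resulting triangles, and adds up the bounds with a potential function. Marathe et al. [4, Lemma 3.1 and Theorem 4.8] had already shown that a maximal independent set in a unit disk graph is at most five times as large as a minimum dominating set. They find two rays within $60^\circ$ and leave the distance estimate to the reader. The bound $5|S|$ in Theorem 3 is their result in the language of clustering. A recent version of their argument [5, proof of Theorem 1] treats a point at the center separately and invokes the same estimate.

2) *Sector arguments.* The classical solution of the six points in a disk problem [6] cuts the disk into six sectors and rotates them until a point lies on a dividing radius. It bounds the diameter of a sector by placing it in a Reuleaux triangle. A second solution there, due to McWorter, begins by setting aside points at the center or on a common radius.

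3) *Path estimates.* Travel along radii and concentric circles defines the Moscow metric studied by Klein [7]. The chord version of (1), used in Theorem 3, is a standard estimate for Yao graphs; see Barba et al. [8, Lemma 1].

Theorem 2 keeps the pigeonhole step of the first group and uses the path of the third. Its contribution is to combine them at one radian, where the distance estimate is just the length of the path. No auxiliary fact about triangles or sectors remains to be checked. Points at the center or on a common ray need no separate argument, since one leg of the walk then has length zero. The earlier proofs are already short, so the saving is one geometric step and its special cases. We claim it for the factor 6 only, since the factor 5 still uses a fact about $60^\circ$.

The pentagon and hexagon are the usual extremal configurations for disk packing. The selection of leaders in Theorem 3 is the usual greedy construction of an independent set.

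## V. CONCLUSIONS AND FUTURE WORKS

In the plane, the factor 6 for core queries follows from a walk along a radius and an arc. It is tight for closed skeletal disks when their centers are not counted, and it improves to 5 for open disks.

Queries at non-core points make the total cost of Algorithm 1 grow linearly with $MinPts$ in the worst case, even without noise. It would be useful to know how far a selection rule that exploits the answers to these queries can reduce this cost.
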